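# A short derivation of the mean-field theory of a Hopfield-like network with complementary encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Toyoizumi used the replica method to obtain mean-field equations for a network that stores each memory through a sparse and a dense pattern. We prove these equations at every positive temperature from two assumptions of their calculation: replica symmetry and a single condensed concept. The proof uses one integration by parts and conditioning on one neuron. We then extract capacities from the zero-temperature equations, keeping their choices of target pattern. We find the sparse-example capacity asymptotically at low density. At zero shifted threshold, we find the dense-example capacity up to constant factors for weak correlations, and an exact one-variable formula for dense concepts. These results recover the original scaling laws, with one logarithm made explicit, but not all of their approximate prefactors. Replica symmetry itself is not proved.

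## I. Introduction

The statistics of stored patterns determine what an associative network can recall. Sparse patterns can be kept apart in large numbers [1], while correlated examples fuse into the concept that generated them [2]. Kang and Toyoizumi [3] combined the two effects in one network. Their central result is a system of mean-field equations, from which they estimate capacities for sparse examples, dense examples, and dense concepts. We write KT(*n*) for their Eq. (*n*).

Their derivation builds a replicated partition function, introduces three families of auxiliary variables, evaluates a determinant, continues it to zero replicas, and differentiates the resulting free energy. We show that none of these steps is needed. Under the same assumptions, three linear equations determine the interference from other concepts. The response of one neuron to this interference then gives the mean-field equations. The only tail estimate used is Hoeffding's inequality.

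Section II defines the model and states this result. Section III states the capacities implied by the zero-temperature equations, with the parameter range of each. There the simplification is to solve for the concept load, which enters linearly, so that no bifurcation has to be located. Section IV discusses earlier work and limitations. Appendix A proves the mean-field equations, and Appendices B–D treat the three capacities.

## II. The model

### A. Patterns and architecture

There are $N$ neurons $S_i\in\{0,1\}$ and $p$ concepts, each with $s$ examples. We let $N\to\infty$ with $p/N\to\alpha>0$ and $s$ fixed. The other parameters are a density $0\le a<1$, a correlation $0<c<1$, and a dense strength $0<\gamma<1/2$. Put $b=1-2\gamma$ and $s_0=s-1$.

At neuron $i$, example $\nu$ of concept $\mu$ has a sparse entry $\eta^i_{\mu\nu}$, equal to $b(1-a)$ with probability $a$ and to $-ba$ otherwise. The concept has an unbiased entry $\zeta^i_\mu=\pm\gamma$. The dense entry $\zeta^i_{\mu\nu}$ equals $\pm\zeta^i_\mu$ with probabilities $c_\pm=(1\pm c)/2$. All these choices are independent.

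We collect the examples of a concept into the vector $x_{i\mu}=(\eta^i_{\mu\nu}+\zeta^i_{\mu\nu})_{\nu\le s}$. These vectors are independent, bounded, and centered. Their covariance matrix $C$ has diagonal and off-diagonal entries

$$\Gamma^2=b^2a(1-a)+\gamma^2,\qquad \Gamma^2\kappa^2=\gamma^2c^2 .$$

Its eigenvalues are $\lambda_+=\Gamma^2(1+s_0\kappa^2)$, once, and $\lambda_-=\Gamma^2(1-\kappa^2)$, with multiplicity $s_0$.

Concept 1 is the target. Reference [3] modifies its patterns during the calculation, for instance by keeping only the encoding being retrieved. We therefore let the $x_{i1}$ be independent copies of *any* integrable vector $\chi\in\mathbb R^s$, independent of the other concepts. This covers the unmodified network and each modification. The Hamiltonian and overlaps are

$$H=-\frac1N\sum_{i<j}\sum_\mu x_{i\mu}\cdot x_{j\mu}\,S_iS_j+\theta\sum_iS_i,$$

$$M_\mu=\frac1N\sum_ix_{i\mu}S_i,\qquad q^{kl}=\frac1N\sum_iS_i^kS_i^l .$$

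Superscripts label independent thermal samples with the same patterns.

Retrieval states may be metastable, so we allow a restriction that selects them. Fix an open set $U\subseteq\mathbb R^{s+1}$, possibly the whole space. Let $\Omega$ consist of the states with $(M_1,q^{11})\in U$, or of all states if there are none. We write $\langle\cdot\rangle$ for the Gibbs average on $\Omega$ at inverse temperature $\beta$, and $\mathbb E$ for the average over all other randomness.

### B. Overview of mean-field equations

The calculation in Ref. [3] assumes replica-symmetric order parameters and negligible overlaps with the other concepts. In precise form, there are constants $(m,q_0)\in U$ and $q$ such that

$$M_1\to m,\qquad q^{11}\to q_0,\qquad q^{12}\to q,\qquad \max_{\mu>1}|M_\mu|\to0 \tag{1}$$

in probability under $\mathbb E\langle\cdot\rangle$. That calculation also assumes replica symmetry of the noise parameter $r$, which we will derive.

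**Theorem 1.** *Let $0<\beta<\infty$ and assume (1). Put $u=\beta(q_0-q)$. Then $u\lambda_+<1$, and*

$$m=\mathbb E[\chi\operatorname{sig}(\beta h)],\qquad q_0=\mathbb E[\operatorname{sig}(\beta h)],\qquad q=\mathbb E[\operatorname{sig}(\beta h)^2]. \tag{2}$$

*Here $\operatorname{sig}(y)=1/(1+e^{-y})$ and $h=m\cdot\chi-\phi+\sqrt{\alpha r}\,z$, where $z$ is an independent standard Gaussian and*

$$r=qR(u),\qquad R(u)=\operatorname{Tr}\frac{C^2}{(1-uC)^2},\qquad \phi=\theta-\frac{\alpha u}{2}\operatorname{Tr}\frac{C^2}{1-uC}. \tag{3}$$

To compare notation, put $Q=\Gamma^2u$, $A=1-\kappa^2$, and $B=1+s_0\kappa^2$. Summing over eigenvalues gives

$$R(u)=s\Gamma^4\frac{(1-QAB)^2+s_0\kappa^4}{(1-QA)^2(1-QB)^2},\qquad \operatorname{Tr}\frac{C^2}{1-uC}=s\Gamma^4\frac{1+s_0\kappa^4-QAB}{(1-QA)(1-QB)}.$$

Thus (2) and (3) are KT(11) and KT(12). The sign of $Q$ is misprinted in KT(11); ours agrees with Appendix A of that paper.

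## III. $T=0$ capacities

### A. Retrieval regimes

As in Ref. [3], capacities refer to the $\beta\to\infty$ limit of the equations:

$$m=\mathbb E[\chi\mathbf 1_{h>0}],\qquad q=\mathbb P(h>0),\qquad u=\text{density of }h\text{ at }0,\qquad r=qR(u), \tag{4}$$

with $r>0$ and $u\lambda_+<1$. We also adopt that paper's target patterns. One encoding is kept, and dense examples other than a retrieved one are replaced by Gaussians with the same conditional mean and variance:

$$\chi_\nu=c\zeta+\sqrt d\,z_\nu,\qquad d=\gamma^2(1-c^2). \tag{5}$$

Here $\zeta=\pm\gamma$ is the concept entry and the $z_\nu$ are independent standard Gaussians. We call a solution of (4) a *retrieval solution* in the following cases.

1. **Sparse example.** The entry $\chi_1$ is sparse and the others vanish. The threshold $\phi$ is free, and $m'=m_1/[ba(1-a)]\ge1/2$.
2. **Dense example.** The entry $\chi_1$ is dense and the others follow (5). We require $\phi=0$, $m'=2m_1/\gamma\ge0.9$, and all $m_\nu\ge0$.
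3. **Dense concept.** All entries follow (5). We require $\phi=0$ and all $m_\nu>0$.

The dense capacity formulas of Ref. [3] are also derived at $\phi=0$. The two numerical cutoffs make its criterion $m'\sim1$ definite.

Let $\alpha_{\rm c}$ be the supremum of loads admitting a retrieval solution, with $\sup\emptyset=0$. The curve $\alpha=\alpha_{\rm c}(s)$ is the boundary written there as $s=s_{\rm c}(\alpha)$.

### B. Overview of capacity formulas

Let $\Phi$ be the standard Gaussian distribution function, and put $E(y)=2\Phi(y)-1$ and $g(y)=2y\Phi'(y)$. The symbols $\lesssim$ and $\asymp$ hide absolute positive constants.

**Theorem 2.** *The retrieval solutions defined above have the following capacities.*

1. *Sparse examples. Fix $K>0$ and let $a\to0$, with the other parameters free subject to $\lambda_+\le b^2a^{-K}$. Then*

$$\frac{1-o(1)}{(\sqrt{1+2K}+\sqrt{2K})^2}\le\alpha_{\rm c}\,s(1+s_0\kappa^4)\frac{\Gamma^4}{b^4}\,\frac{2|\log a|}{a}\le1+o(1). \tag{6}$$

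*In particular, the middle expression tends to $1$ for fixed $s,c,\gamma$.*

2. *Dense examples. Suppose $s\ge2$, $c\le1/2$, and $c\log(\Gamma/\gamma)\le1$. Put $\Lambda=1+\log(\lambda_+/\gamma^2)$. Then*

$$\alpha_{\rm c}\lesssim\frac{\gamma^4}{s\Gamma^4\Lambda}. \tag{7}$$

*The reverse bound holds if $s_0c^3$ is below an absolute positive constant, and $\alpha_{\rm c}=0$ if $s_0c^3\ge2$.*

3. *Dense concepts. Put $t=sc^2/(1-c^2)$ and $\rho=b^2a(1-a)/d$. Then*

$$2\alpha_{\rm c}=\sup_y\left(\frac1{y^2}-\frac1t\right)\left[\frac{s_0(1+\rho)^2}{(tE-\rho g)^2}+\frac{(1+\rho+t)^2}{(t(E-g)-\rho g)^2}\right]^{-1}, \tag{8}$$

*where $E=E(y)$, $g=g(y)$, and $y$ ranges over $0<y<\sqrt t$ with $t(E-g)>\rho g$.*

Part 1 is KT(20), now with its constant. Part 2 says that retrieval ends when either $sc^3$ or $s\Lambda\alpha\Gamma^4/\gamma^4$ reaches order one. This is the scaling of KT(23), $s_{\rm c}\sim(3c^3+18\alpha\Gamma^4/\gamma^4)^{-1}$. The numbers 3 and 18 arise there from replacing a logarithmic quantity by a typical value, and we do not claim them. Part 3 yields both concept formulas.

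**Corollary.** *For dense concepts:*

*(i) Fix $t>0$ and $0<\rho\le1+t/3$. Let $y_*>0$ solve $t=\rho g/(E-g)$, and suppose $y_*^2<t$. As $s\to\infty$, so that $c\to0$,*

$$\frac{2\Gamma^4\alpha_{\rm c}}{\gamma^4c^2}\to\left(\frac t{y_*^2}-1\right)g(y_*)^2 .$$

*(ii) If $a=0$, $s\ge2$, and $c\le1/2$, then $1/\alpha_{\rm c}\asymp1+(sc^2)^{-4}+(sc^4)^{-1}$.*

Statement (i) is KT(24). At small load, statement (ii) is the scaling $s_{\rm c}\sim\alpha^{1/4}c^{-2}+\alpha c^{-4}$ of KT(25). Appendix D also shows that neither original formula is exact in general.

## IV. Discussion

We have obtained the mean-field equations of Ref. [3] from hypothesis (1) without computing a free energy. The proof also gives the condition $Q(1+s_0\kappa^2)<1$, and it applies when both encodings of the target are retained.

The closest rigorous work is that of Pastur, Shcherbina, and Tirozzi [4], who derived the equations of the classical Hopfield model from self-averaging of the Edwards–Anderson parameter. Shcherbina and Tirozzi did the same for stored sequences [5]. Theorem 1 is a statement of their kind for the present network. Its ingredients are familiar. Isolating a neuron is the cavity method [6], and approximate integration by parts is standard in Talagrand's treatment of the Hopfield model [7]. Contiguity between full and cavity measures is developed in Ref. [8]. Here a single linear system gives the value of the noise, its concentration, and the inequality $u\lambda_+<1$. Moreover, silencing a 0/1 neuron removes it exactly, so systems of different sizes never have to be compared.

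The eigenvalue form of the noise appears in signal-to-noise and generating-functional studies of hierarchical patterns [9, 10], which are not rigorous. Parametrizing zero-temperature solutions by a signal-to-noise ratio goes back to Amit, Gutfreund, and Sompolinsky [11]. The logarithm in (6) has the same origin as in Ref. [1].

Two limitations are shared with Ref. [3]. First, (1) is an assumption. Even in the classical model, the replica-symmetric retrieval solution is found to be unstable at very low temperature, with a small effect on the capacity [11, 12]. Second, the targets in Sec. III A approximate the stored patterns. Theorem 2 is therefore a theorem about the mean-field equations, and makes no claim about the zero-temperature dynamics or the heteroassociation simulations of Ref. [3].

## Appendix A: Mean-field equations

Constants in $O(\cdot)$ do not depend on $N$, and *tight* means bounded in probability. Put

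$$W=1+\max_S\sum_{\mu>1}|M_\mu(S)|^2 .$$

For fixed $S$, the $M_\mu$ with $\mu>1$ are independent. Hoeffding's inequality gives $\mathbb Ee^{\epsilon N|M_\mu|^2}\le2$ for some constant $\epsilon>0$. Hence $\mathbb P(W>1+w)\le2^{N+p}e^{-\epsilon Nw}$, and every moment of $W$ is bounded.

### 1. Uncondensed patterns

Let $v$ be a unit eigenvector of $C$ with eigenvalue $\lambda$. Define

$$T_k=\sum_{\mu>1}(v\cdot M_\mu^k)(v\cdot M_\mu^1),$$

so that $|T_k|\le W$. Let $F$ be one of $1,T_1,T_2$. For $k=1,2,3$, expanding $M^k_\mu$ gives

$$\mathbb E\langle FT_k\rangle=\sum_{i,\,\mu>1}\mathbb E[(v\cdot x_{i\mu})G_{i\mu}],\qquad G_{i\mu}=\frac1N\langle FS_i^k\,v\cdot M_\mu^1\rangle .$$

Regard $G=G_{i\mu}$ as a function of $x=x_{i\mu}$ on a fixed ball about $0$ containing the support of $x$. The set $\Omega$ does not depend on $x$. Taylor expansion at $0$ gives the integration by parts formula

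$$\mathbb E_x[(v\cdot x)G]=\lambda\,\mathbb E_x[v\cdot\nabla G]+O(\sup\|\nabla^2G\|).$$

We have $\nabla(v\cdot M_\mu)=vS_i/N$ and $-\nabla H=S_i(M_\mu-x/N)$. Differentiating the three-sample average, with a fourth sample for its normalization, we obtain

$$\mathbb E\langle FT_k\rangle=\lambda\,\mathbb E\Big\langle F\Big[\alpha q^{k1}+\beta\sum_{j=1}^3q^{kj}T_j-3\beta q^{k4}T_4\Big]\Big\rangle+o(1). \tag{A1}$$

To justify the error term, put $\ell_\mu=|M_\mu|+1/N$, which is bounded. The gradient $\nabla H=O(\ell_\mu)$ does not depend on $x$. Moving $x$ within the ball therefore changes the Gibbs probabilities by bounded factors, and the same is true of $\ell_\mu$ and $W$. Also $\nabla F=O((\ell^1_\mu+\ell^2_\mu)/N)$ and $\nabla^2F=O(N^{-2})$. The product rule and Hölder's inequality give

$$\sup\|\nabla^2G\|=O\Big(\frac WN\big\langle\ell_\mu^3+\ell_\mu/N\big\rangle\Big).$$

The first-order terms omitted from (A1), which come from $\nabla F$ and from the $x/N$ in $\nabla H$, obey the same bound. Summing over $i$ and $\mu$ gives $O(W^2\langle\max_{\mu>1}\ell_\mu\rangle)$. Its expectation tends to zero by (1) and Cauchy–Schwarz.

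Pass to any subsequence along which $f=\lim\mathbb E\langle F\rangle$ and $f_k=\lim\mathbb E\langle FT_k\rangle$ exist for all three choices of $F$. Since $F$ involves only samples 1 and 2, we have $f_4=f_3$. By (1), Eq. (A1) becomes

$$(1-u\lambda)f_k=\alpha\lambda f\,[q+(q_0-q)\delta_{k1}]+\beta q\lambda(f_1+f_2-2f_3),\qquad k=1,2,3. \tag{A2}$$

Subtracting the second equation from the first gives

$$(1-u\lambda)(f_1-f_2)=\alpha\lambda f(q_0-q).$$

For $F=1$, the difference $f_1-f_2$ is a limit of sums of thermal variances, so it is nonnegative. If $u\lambda>0$, the right side is positive. In all cases, then, $u\lambda<1$.

For each $F$, the last two equations of (A2) now give $f_3=f_2$. Therefore

$$f_1-f_2=f\,\frac{\alpha\lambda(q_0-q)}{1-u\lambda},\qquad f_2=f\,\frac{\alpha\lambda q}{(1-u\lambda)^2}.$$

Taking $F=1$ identifies the limiting means of $T_1$ and $T_2$. Taking $F=T_1$ and $F=T_2$ shows that their variances vanish. The limits do not depend on the subsequence. Multiplying by $\lambda$ and summing over an eigenbasis, we get

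$$\sum_{\mu>1}M_\mu^k\cdot CM_\mu^l\to\alpha r+\Delta\delta_{kl},\qquad \Delta=\frac2\beta(\theta-\phi), \tag{A3}$$

in probability, with $r$ and $\phi$ given by (3).

### 2. Condensed patterns

Flipping neuron $N$ changes $(M_1,q^{11})$ by at most $(|x_{N1}|+1)/N$. Because $(m,q_0)$ lies in the open set $U$, the Gibbs mass of states that leave $\Omega$ under this flip tends to zero in probability. In particular, $\Omega$ contains a state with $S_N=0$ with probability tending to one. We work on this event, which depends only on the target patterns.

Let $\langle\cdot\rangle_0$ be the Gibbs average conditioned on $S_N=0$. Neither this measure nor the overlaps of its states depend on $(x_{N\mu})_{\mu>1}$. Write $\mathbb E_N$ for the average over those vectors. Define $W_0\le W$ like $W$, but using only states with $S_N=0$.

Activating neuron $N$ lowers the energy by $x_{N1}\cdot M_1+X-\theta$, where $X=\sum_{\mu>1}x_{N\mu}\cdot M_\mu$. Pairing states that differ at this neuron gives

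$$\langle S_N\rangle=\langle1-S_N\rangle\,Y+o(1),\qquad Y=\big\langle I\,e^{\beta(x_{N1}\cdot M_1+X-\theta)}\big\rangle_0 . \tag{A4}$$

Here $I$ indicates that the activated state lies in $\Omega$, and $o(1)$ is meant in probability.

Hoeffding's bound gives $\mathbb E_N\langle e^{2\beta X}\rangle_0\le e^{O(W_0)}$, and $|x_{N1}|\max_S|M_1|$ is tight. Hence $Y$ is tight, and by (A4) so is $1/\langle1-S_N\rangle$. An event for finitely many samples whose Gibbs mass vanishes thus also has vanishing conditioned mass. Consequently (1), (A3), and $I\to1$ all hold under $\mathbb E\langle\cdot\rangle_0$. Cauchy–Schwarz now gives

$$Y=e^{\beta(x_{N1}\cdot m-\theta)}\langle e^{\beta X}\rangle_0+o(1).$$

Write $M_\mu=\bar M_\mu+\dot M_\mu$, with $\bar M_\mu=\langle M_\mu\rangle_0$. Both parts tend to zero uniformly in $\mu>1$. The sums in (A3) are $O(W_0)$, so we may average them over either sample. This yields

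$$\sum_{\mu>1}\bar M_\mu\cdot C\bar M_\mu\to\alpha r,\qquad \sum_{\mu>1}\dot M^k_\mu\cdot C\dot M^l_\mu\to\Delta\delta_{kl}.$$

For small real or imaginary vectors $w_\mu$, independence and Taylor expansion give

$$\mathbb E_N\exp\sum_{\mu>1} x_{N\mu}\cdot w_\mu=\exp\Big[\frac12\sum_{\mu>1} w_\mu\cdot Cw_\mu+O\Big(\max_{\mu>1}|w_\mu|\sum_{\mu>1}|w_\mu|^2\Big)\Big].$$

First take $w$ to be an imaginary multiple of $\bar M$. This shows that $\langle X\rangle_0$ converges in law to $\sqrt{\alpha r}\,z$, independently of $x_{N1}$.

Next take $w=\beta\dot M^1$ and $w=\beta(\dot M^1+\dot M^2)$. The left side is at most $e^{O(W_0)}$, so we may average over the samples. The first two $\mathbb E_N$-moments of $\langle e^{\beta(X-\langle X\rangle_0)}\rangle_0$ then tend in probability to $e^{\beta^2\Delta/2}$ and $e^{\beta^2\Delta}$. By Chebyshev's inequality, this variable tends to $e^{\beta^2\Delta/2}=e^{\beta(\theta-\phi)}$.

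Thus $(x_{N1},Y)$ converges in law to $(\chi,e^{\beta h})$, and (A4) gives

$$(x_{N1},\langle S_N\rangle)\to(\chi,\operatorname{sig}(\beta h))\quad\text{in law}.$$

By symmetry among the neurons,

$$\mathbb E\langle M_1\rangle=\mathbb E[x_{N1}\langle S_N\rangle],\qquad \mathbb E\langle q^{11}\rangle=\mathbb E\langle S_N\rangle,\qquad \mathbb E\langle q^{12}\rangle=\mathbb E[\langle S_N\rangle^2].$$

All these variables are uniformly integrable, since $\chi$ is integrable and $|M_1|\le N^{-1}\sum_i|x_{i1}|$. Taking limits proves (2) and Theorem 1. ∎

### 3. Zero-temperature limit

As $\beta\to\infty$, $\operatorname{sig}(\beta h)$ tends to a step function. Also $u=\mathbb E[\beta\operatorname{sig}'(\beta h)]$, and $\beta\operatorname{sig}'(\beta\,\cdot)$ is an approximate identity. For $r>0$ the field $h$ has a bounded continuous density, so the equations become (4).

For an entry of the form (5), Gaussian integration by parts gives

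$$m_\nu=c\,\mathbb E[\zeta\mathbf 1_{h>0}]+ud\,m_\nu . \tag{A5}$$

Since $ud\le u\lambda_+<1$, all such overlaps are equal. Given the binary entries, $h$ is Gaussian. Averaging over their signs turns (4) and (A5) into KT(14) and KT(16), which we write out at $\phi=0$ below. In that case $h$ is symmetric, so $q=1/2$.

## Appendix B: Capacity for sparse examples

Put $\sigma=\sqrt{\alpha r}$, $y_0=(\phi+abm_1)/\sigma$, and $y_1=((1-a)bm_1-\phi)/\sigma$. Equations (4) read

$$m'=\Phi(y_1)-\Phi(-y_0),\qquad q=a\Phi(y_1)+(1-a)\Phi(-y_0),$$

$$\sigma=\frac{b^2a(1-a)m'}{y_0+y_1},\qquad u=\frac{a\Phi'(y_1)+(1-a)\Phi'(y_0)}{\sigma},\qquad \alpha=\frac{\sigma^2}{qR(u)}.$$

Since $\phi$ is free, every pair $(y_0,y_1)$ with $m'\ge1/2$ and $u\lambda_+<1$ defines a retrieval solution. Write $L=|\log a|$, and note that

$$s(1+s_0\kappa^4)\Gamma^4=R(0)\le R(u)\le\frac{R(0)}{(1-u\lambda_+)^2}. \tag{B1}$$

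*Upper bound.* The condition $m'\ge1/2$ implies $y_0>0$ and $y_0+y_1\ge1$. We also have $q\ge am'^2$ and

$$\frac{\alpha R(0)}{b^4}\le\frac{a^2m'^2}{(y_0+y_1)^2q}.$$

Fix $0<\epsilon<1$. If $y_0^2\ge2(1-\epsilon)L$, the right side is at most $a/[2(1-\epsilon)L]$, because $m'\ge1/2$ also forces $y_1>0$. Otherwise $q\ge a^{1-\epsilon+o(1)}$, and the right side is $o(a/L)$. Now let $\epsilon\to0$.

*Lower bound.* Choose $y_0=\sqrt{2(1+2K)L}$ and $y_1=\sqrt{4KL}$. Then $m'\to1$, $q/a\to1$, and $u\lambda_+=O(\sqrt L\,a^K)\to0$. By (B1),

$$\alpha R(0)=(1+o(1))\frac{b^4a}{(y_0+y_1)^2}.$$

This proves (6). For fixed $s,c,\gamma$, every $K>0$ is allowed. ∎

## Appendix C: Capacity for dense examples

Write the common overlap with the other examples as $\gamma m_0'/2$. Write the standard deviation of $h$, given $\chi_1$ and $\zeta$, as $\gamma^2\tau/2$. With $y_\pm=(m'\pm s_0cm_0')/\tau$, the equations are

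$$m'=c_+E(y_+)+c_-E(y_-),\qquad m_0'=c\,[c_+E(y_+)-c_-E(y_-)]+ud\,m_0', \tag{C1}$$

$$\gamma^2u=\frac2\tau\,[c_+\Phi'(y_+)+c_-\Phi'(y_-)], \tag{C2}$$

$$2\alpha R(u)/\gamma^4=\tau^2-s_0(1-c^2)m_0'^2. \tag{C3}$$

*Upper bound.* Since $c_-\ge1/4$ and $m'\ge0.9$, we have $E(y_-)\ge0.6$. As $E(y)\le0.8y$ for $y\ge0$, it follows that $3/4\le y_-\le1/\tau$. Since $y_+\ge y_-$, Eq. (C1) gives $m_0'\ge0.6c^2$. The inequality $y_->0$ then forces $s_0c^3<5/3$.

By (C2),

$$1>u\lambda_+\ge\tfrac38\,e^{\Lambda-1}\Phi'(1/\tau).$$

Taking logarithms and using $1/\tau\ge3/4$ gives $\Lambda\lesssim\tau^{-2}$. Equations (C3) and (B1) now give (7).

*Lower bound.* Set $\tau^2=\epsilon/\Lambda$. Since $\Lambda\ge1$, a small absolute constant $\epsilon\le1$ ensures that

$$E\Big(\frac1{2\tau}\Big)\ge0.9,\qquad \delta:=\frac2\tau\Phi'\Big(\frac1{2\tau}\Big)\le\frac{e^{1-\Lambda}}2=\frac{\gamma^2}{2\lambda_+}.$$

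Suppose $s_0c^3\le\epsilon/32$. On the rectangle $(m',m_0')\in[0.9,1]\times[0,2c^2]$, define $u$ by (C2). There $y_+\ge y_-\ge1/(2\tau)$, so $\gamma^2u\le\delta$. The mean value theorem gives

$$0\le c_+E(y_+)-c_-E(y_-)\le c+\delta s_0cm_0'.$$

The first right side in (C1) lies in $[0.9,1]$. The second is nonnegative and at most $c^2+\delta(1+s_0c^2)m_0'\le2c^2$, because $\lambda_+\ge\gamma^2(1+s_0c^2)$. Brouwer's fixed-point theorem therefore gives a solution of (C1) and (C2), with $u\lambda_+\le1/2$.

It remains to read $\alpha$ from (C3). We have $\lambda_+/\gamma^2\le(\Gamma/\gamma)^2(1+1/c)$, so the hypotheses give $c\Lambda\le4$. Hence $s_0m_0'^2\le4s_0c^4\le\tau^2/2$. Also $s_0\kappa^4\le s_0c^4\le1$, so (B1) gives $R(u)\le8s\Gamma^4$. Thus

$$\alpha\ge\frac{\epsilon\gamma^4}{32s\Gamma^4\Lambda}. \qquad∎$$

## Appendix D: Critical load for dense concepts

### 1. Exact load

Let $m_{\rm s}>0$ be the common overlap. Given $\zeta=\gamma$, the field has mean $s\gamma cm_{\rm s}$ and variance $\sigma^2=sd\,m_{\rm s}^2+\alpha r$. Put $y=s\gamma cm_{\rm s}/\sigma$. Then $u=\Phi'(y)/\sigma=g/(2s\gamma cm_{\rm s})$, and (A5) reads $m_{\rm s}=\gamma cE/2+ud\,m_{\rm s}$. Using $s\gamma^2c^2=td$, we solve successively:

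$$s\gamma cm_{\rm s}=\frac d2(tE+g),\qquad ud=\frac g{tE+g},\qquad \alpha r=\frac{d^2}4(tE+g)^2\Big(\frac1{y^2}-\frac1t\Big).$$

Since $\lambda_-=d(1+\rho)$ and $\lambda_+=d(1+\rho+t)$,

$$1-u\lambda_-=\frac{tE-\rho g}{tE+g},\qquad 1-u\lambda_+=\frac{t(E-g)-\rho g}{tE+g}.$$

Substituting into $r=R(u)/2$ shows that $2\alpha$ equals the expression maximized in (8). The conditions $\alpha>0$ and $u\lambda_+<1$ are exactly the restrictions on $y$. Conversely, these formulas define a retrieval solution for each such $y$. This completes Theorem 2. ∎

### 2. Weak correlations

The function

$$D(y)=\frac{E-g}{g}=\frac{y^2}3+\frac{y^4}{3\cdot5}+\cdots$$

increases from $0$ to $\infty$. So $y_*$ is unique, and the range in (8) is $y_*<y<\sqrt t$. As $s\to\infty$, the quantity $2\alpha_{\rm c}s_0(1+\rho)^2$ increases to the supremum of

$$P(y)=(y^{-2}-t^{-1})(tE-\rho g)^2$$

on this range. From $E'=g/y$ and $g'=g(1-y^2)/y$, we find

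$$\frac{yP'}{2P}=\frac{\rho y^2-tD}{t+tD-\rho}-\frac{y^2}{t-y^2}. \tag{D1}$$

If $\rho\le1+t/3$, the first numerator is at most $y^2$ and its denominator exceeds $t$. Hence $P$ decreases, and its supremum is $P(y_*)=t(t/y_*^2-1)g(y_*)^2$. Since $sc^2\to t$ and $\Gamma^2/\gamma^2\to1+\rho$, Corollary (i) follows. ∎

Some restriction on $\rho$ is necessary. At $y_*$, the right side of (D1) is $D(y_*)(y_*^2-1)-y_*^2/(t-y_*^2)$. This is positive for fixed $y_*>1$ and large $t$, and KT(24) then underestimates the limiting capacity.

### 3. Vanishing density

For $a=0$, Eq. (8) becomes

$$\frac1{2\alpha_{\rm c}}=\inf_{0<y<\sqrt t}\ \frac1{1-y^2/t}\left[\frac{s_0}{t^2}\Big(\frac yE\Big)^2+\Big(1+\frac1t\Big)^2\Big(\frac y{E-g}\Big)^2\right].$$

We have $E\asymp\min(y,1)$ and $E-g\asymp\min(y,1)^3$. Thus $y/E\gtrsim1$ and $y/(E-g)\gtrsim1+1/t$ throughout the range. Both bounds are attained up to constants at $y^2=\min(t,1)/2$. Therefore

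$$1/\alpha_{\rm c}\asymp s_0/t^2+(1+1/t)^4.$$

Since $t\asymp sc^2$ and $s_0\asymp s$, Corollary (ii) follows. ∎

The two prefactors in KT(25) can also be checked. If $st^2\to0$, the second term dominates, and $E-g\sim\sqrt{2/\pi}\,y^3/3$ puts the optimum at $y^2\sim2t/3$. This gives $sc^2\sim3(3\pi\alpha_{\rm c}/4)^{1/4}$, exactly the first term of KT(25). If instead $s\to\infty$ at fixed $t$, then (D1) gives $\sup P=P(0^+)=2t^2/\pi$, so $sc^4\sim\pi\alpha_{\rm c}$. The coefficient $3\pi/4$ in the second term of KT(25) is thus an approximation to $\pi$.
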